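# The sample size needed to compute a single index under an unknown log-concave design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Efficient estimators of a single-index model are usually started near the true index. We ask how many observations are needed to compute such a starting value when the $p$ covariates have an unknown, centred log-concave distribution with well-conditioned covariance. The law of the response given the index is fixed but arbitrary and unknown. The index has $s\le p$ nonzero coefficients, and its mean and variance lie in a fixed range.

A one-dimensional moment problem assigns an exponent $k$ to the model. If $k$ is finite, then $\max\{s,\min(s,\sqrt p)^k\}$ observations, up to logarithmic factors, suffice to estimate the index to any fixed accuracy, uniformly over designs. The running time is quasi-polynomial. It is polynomial, with degree depending on the model and the accuracy, when the Poincaré constant of the design is bounded. A matching lower bound for the worst design holds for statistical query algorithms. For continuously differentiable models the rate $\sqrt{s/n}$ is attained above the threshold, up to a logarithm.

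In the location-scale model the exponent can be arbitrarily larger than it is for normal covariates. With normal errors and a bounded link, any strictly increasing scale function reduces it to one.

## 1 Introduction

Consider $n$ independent observations from the location-scale single-index model

$$Y=g(U)+\sigma(U)\epsilon,\qquad U=a+r\,\beta^\top X. \tag{1}$$

Here $X\in\mathbb R^p$, the error $\epsilon\sim F$ is independent of $X$, and $\beta$ is a unit vector with at most $s$ nonzero entries. The functions $g,\sigma,F$, the numbers $a,r$ and the law of $X$ are unknown. Until Section 4 we use only the fact that

$$P(Y\le y\mid X)=K(y\mid U) \tag{2}$$

for some Markov kernel $K$.

Parker (2013), building on the approach of Zhao and Xiao (2014), proposed to estimate (1) efficiently by averaging single-index quantile regressions. Each regression is a nonconvex problem and needs a good starting value. The suggested start, the average derivative estimator of Chaudhuri et al. (1997), has population value zero for a parabola centred at the mean of the index. Parker attributes part of the bias in his simulation to quantile fits that miss their proper limit. So one question precedes the choice of weights: when is the information in the conditional quantiles sufficient to *find* the index by a feasible computation?

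We answer this question for every kernel $K$, in the worst case over log-concave designs. Say that a law $\nu$ for $U$ **masks $K$ to order $l$** if

$$E[U^j\mid Y]=E[\tilde U^j]\ \text{ a.s. for }1\le j\le l,\qquad \tilde U\sim N(EU,\operatorname{Var}U). \tag{3}$$

For $0<R\le\infty$, let $k^*(R)$ be the least $k\ge1$ such that no log-concave density with second moment below $R^2$ masks $K$ to order $k$. Put $k^*(R)=\infty$ if there is no such $k$. With $k=k^*(R)$, the threshold is

$$n_*=\max\{s,\Delta^k\},\qquad \Delta=\min\{s,\sqrt p\}. \tag{4}$$

A masking law produces a hard design: give it to the index and make the other directions normal. The main result is that no log-concave design is substantially harder than these. A condition on one-dimensional laws therefore accounts for all the dependence that such a design can have.

Several lines of work precede this one. Inverse regression (Li, 1991) restricts the conditional means of the covariates. Hristache et al. (2001) and Kong and Xia (2014) allow general designs in fixed dimension, and Kakade et al. (2011) allow them in high dimension when the link is monotone. The closest result is that of Damian et al. (2024). For standard normal covariates they show that the dense threshold is $\max\{p,p^{k/2}\}$, where their *generative exponent* $k$ is the first order at which (3) fails for the normal law. Chen et al. (2025) treat the sparse normal case, and Joshi et al. (2025) treat spherically symmetric designs. These thresholds come from harmonic expansions that are not available for an unknown design without symmetry. We know of no earlier matching bounds in that setting, and Section 4 shows that the generative exponent is not the answer there.

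Some of our tools are borrowed.

- Conditioning on a current estimate and examining low-order moments is used for normal covariates by Diakonikolas et al. (2025).
- The roots-of-unity formula for cumulants is due to Good (1975).
- Iterated Poincaré inequalities are applied to moment tensors by Kothari and Steinhardt (2017) and Liu and Li (2022).
- Random contraction comes from Ma et al. (2016), and the treatment of odd orders from Hopkins et al. (2015).
- The lower bound adapts the hidden-direction method of Diakonikolas et al. (2017, 2023).

## 2 The estimator

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor and $\|\cdot\|$ for the operator norm. The symbol $\|\cdot\|_t$ denotes the $L^t$ norm, taken after the operator norm in the case of a random matrix. The sine of the angle between $b$ and $\beta$ is $\sin(b,\beta)$, with $\sin(0,\beta)=1$.

The estimator takes as inputs $s$, an order $k$, a bound $\kappa\ge1$ on the Poincaré constant of $X$, and a resolution $M$ that is a power of two. Put

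$$\Gamma=M\kappa\log p,\qquad B=(M^4\kappa)^k,\qquad \eta=(4M^2B)^{-2},\qquad m=\lceil\Gamma^{C_1}n_*\rceil,$$

where $C_1$ is a large constant depending only on $k$. The search takes place in the convex set $\mathcal B=\{b:|b|\le1,\ |b|_1\le\sqrt s\}$, which contains $\beta$.

### 2.1 Moments on a slab

The *slabs* of $b\neq0$ are the events

$$\{i/M\le b^\top X/|b|<(i+1)/M\},\qquad -M^2\le i<M^2.$$

The only slab of $b=0$ is the whole space. Let $(X_l,Y_l)$, $0\le l<q$, be independent draws conditional on a slab, and set

$$Z=\sum_{l=0}^{q-1}e^{2\pi\mathrm i l/q}X_l,\qquad \mathsf T=E[\xi Z^{\otimes j}]. \tag{5}$$

Each slab has two kinds of tensors.

- *Quantile tensors* have $1\le j\le k$, $q=j+1$ and $\xi=1\{Y_0\le y\}$, where $y\in M^{-1}\mathbb Z\cap[-M,M]$.
- *Design tensors* have $3\le j\le k$, $q=j$ and $\xi=1$.

They are real, because relabelling $l\mapsto-l\pmod q$ conjugates $Z$ and fixes $\xi$. The first kind detects dependence of the moments in (3) on $Y$. The second detects their departure from normality.

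### 2.2 From moments to directions

Let $\hat{\mathsf T}$ and $\hat{\mathsf T}'$ be independent averages of $m$ copies of $\operatorname{Re}(\xi Z^{\otimes j})$. We define a target $\mathsf T^\circ$, an estimate $\hat{\mathsf T}^\circ$ and a norm $N$ in three cases.

(a) If $j=1$ or $s\le\sqrt p$, use $\mathsf T$ and $\hat{\mathsf T}$. Let $N$ be $s^{j/2}$ times the largest absolute entry.

(b) Otherwise, if $j=2h$, use $\mathsf T$ and $\hat{\mathsf T}$. Let $N$ be the operator norm of the $p^h\times p^h$ unfolding.

(c) Otherwise $j=2h+1\ge3$. View a tensor $\mathsf A$ as $p$ slices $\mathsf A_i$ of size $p^h\times p^h$, and let $\mathsf A\star\mathsf A'=\sum_i\mathsf A_i\otimes\mathsf A_i'$. Use $\mathsf T\star\mathsf T$ and $\hat{\mathsf T}\star\hat{\mathsf T}'$, which have order $4h$. Let $N$ be the operator norm of this sum of Kronecker products.

If $d$ is the order of $\mathsf T^\circ$, then in every case

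$$|\langle\mathsf A,w^{\otimes d}\rangle|\le N(\mathsf A)\qquad\text{for } w\in\mathcal B. \tag{6}$$

For $d\le2$, let $\mathcal K$ be the set of tensors with $|\mathsf S|\le B$. For $d\ge3$, let it be the set of tensors whose contraction with any unit vector, in any one mode, has Euclidean norm at most $B$. By convex programming, find $\mathsf S\in\mathcal K$ that minimizes $N(\mathsf S-\hat{\mathsf T}^\circ)$ to within $M^{-2}/8$.

The *list* of the tensor contains the following vectors, with both signs. For $d=1$ it contains $\mathsf S/|\mathsf S|$, if $\mathsf S\ne0$. For $d=2$ it contains the left singular vectors of $\mathsf S$. For $d\ge3$ it contains the left singular vectors of $p^{\lceil M/\eta\rceil}$ matrices $\mathsf S(\cdot,\cdot,G)$, where the $G$ are independent standard normal tensors of order $d-2$.

### 2.3 Estimation details

1. Set $\mathcal C_0=\{0\}$.

2. For $i=1,\dots,\lceil\eta^{-2}\rceil$, take a new block of $4(k+1)M^2m$ observations. For each $b\in\mathcal C_{i-1}$, and each slab of $b$ that contains at least $2(k+1)m$ of them, compute the lists of all its tensors. For every listed $v$, put the Euclidean projection of $b+\eta v$ onto $\mathcal B$ into $\mathcal C_i$.

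3. Let $\mathcal C$ consist of all the nonzero vectors obtained. Let $\hat P$ be the empirical law of $\lceil M^9\log(p\,\#\mathcal C)\rceil$ new observations. Choose $b\in\mathcal C$ to minimize
$$\hat{\mathcal R}(b)=\sum_S\int\frac{\hat P(S,Y\le y)\,\hat P(S,Y>y)}{\hat P(S)}\,d\Phi(y), \tag{7}$$
and return $\hat\beta=b/|b|$. If $\mathcal C$ is empty, return any unit vector.

In (7), $\Phi$ is the normal distribution function, $0/0=0$, and $S$ runs over the *cells* of $b$: its slabs and the complement of their union. The criterion is a composite quantile regression. It equals twice the check loss, integrated over all quantile levels, of the best cellwise constant fits to $\Phi(Y)$.

## 3 Asymptotic results

Fix $K$, $\Lambda\ge1$ and $0<R_0<R\le\infty$, and let $p\ge8$. Let $\mathcal P$ be the set of laws that satisfy (2) and the following conditions.

**A1** $X$ has a log-concave density and mean zero, and $\Lambda^{-1}I\preceq\operatorname{Cov}X\preceq\Lambda I$.

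**A2** $\operatorname{Var}f(X)\le\kappa\,E|\nabla f(X)|^2$ for all smooth $f$.

**A3** $\beta$ is a unit vector with at most $s$ nonzero entries, $r\ge1/\Lambda$, and $EU^2\le R_0^2$.

Under A1, condition A2 always holds with $\kappa$ a universal multiple of $\Lambda\log p$ (Klartag, 2023). It holds with $\kappa$ free of $p$ for independent coordinates and for uniformly strongly log-concave designs. Running times count operations on real numbers.

### 3.1 Upper bound

The first lemma says that a wrong candidate leaves a trace in some tensor. The second says that such a trace can be converted into a direction.

**Lemma 1.** Let $k^*(R)\le k<\infty$ and $0<\varepsilon<1$. For all sufficiently large $M$, depending only on $K,k,R,R_0,\Lambda,\varepsilon$, the following holds for every law in $\mathcal P$. If $b\in\mathcal B$ and $\sin(b,\beta)\ge\varepsilon$, then some slab of $b$ with probability at least $M^{-2}$ has a tensor such that

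$$|\langle\mathsf T,w^{\otimes j}\rangle|\ge1/M, \tag{8}$$

where $w=(\beta-b)/2$.

**Lemma 2.** Assume A1 and A2, and let $C_1$ and then $M$ be sufficiently large in terms of $k$. Let $\mathsf T$ belong to a slab of probability at least $M^{-2}$, and let a fixed $w\in\mathcal B$ satisfy (8). With probability at least $1-2e^{-\Gamma}$, the list of $\mathsf T$ contains a vector $v$ with $v^\top w\ge\eta$.

**Theorem 1.** Let $k^*(R)\le k<\infty$ and $0<\varepsilon<1$. There are $C=C(k)$ and $M_0=M_0(K,k,R,R_0,\Lambda,\varepsilon)$ such that, if $M\ge M_0$ and

$$n\ge(M\kappa\log p)^C\,n_*,$$

then

$$\inf_{P\in\mathcal P}P\{\sin(\hat\beta,\beta)\le\varepsilon\}\ge1-1/p .$$

The running time is at most $p^{(M\kappa)^C}$.

No smoothness of $K$ is needed. The estimator depends on $K$ only through the requirement that $k$ and $M$ be large enough. With smoothness, the iteration in Appendix B turns a fixed accuracy into a nearly parametric rate.

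**Theorem 2.** Let $k^*(R)\le k<\infty$, and suppose that $K(y\mid\cdot)$ is continuously differentiable for every $y$. There are tuning constants, including $M$, and a constant $D$, all depending only on $K,k,R,R_0,\Lambda$, with the following property. If $n\ge2(M\kappa\log p)^Cn_*$, the refined estimator $\tilde\beta$ satisfies

$$\inf_{P\in\mathcal P}P\Big\{\min_\pm|\tilde\beta\pm\beta|\le D\log(np)\sqrt{s/n}\Big\}\ge1-2/p .$$

The additional running time is polynomial in $n$ and $p$.

In model (1), the smoothness condition holds when $F$, $g$ and $\sigma>0$ are continuously differentiable.

### 3.2 Lower bound

A *statistical query algorithm with sample size $n$* adaptively submits functions $\psi(X,Y)$ with values in $[0,1]$. If $\bar\psi=E\psi$, the oracle may return any number within

$$\max\Big\{1/n,\sqrt{\bar\psi(1-\bar\psi)/n}\Big\}$$

of $\bar\psi$. This is the oracle VSTAT$(n)$ of Feldman et al. (2017). Randomization and computation between queries are unrestricted.

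**Theorem 3.** Let $1\le k\le k^*(R)$ be finite. There are $C=C(k)$, a universal $\kappa_0$, and values $R_0<R$ and $\Lambda$ depending only on $K,k,R$, such that the following holds. Suppose that

$$\kappa\ge\kappa_0,\qquad t\ge2\log p,\qquad 1\le n\le n_*/t^C .$$

Consider any statistical query algorithm with sample size $n$ that makes at most $e^{t/2}$ queries and returns a unit vector $\check\beta$. Then there are a law in $\mathcal P$ and a valid oracle for which

$$P\{|\check\beta^\top\beta|\ge1/2\}\le6/p .$$

**Corollary 1.** Let $k=k^*(R)<\infty$ and fix an accuracy $\varepsilon\le1/2$. Fix $R_0<R$, $\Lambda$ and $\kappa$ at least as large as in Theorem 3. For some $C=C(k)$ and all large $p$:

1. $n_*(\log p)^C$ observations suffice for a polynomial-time estimator to reach accuracy $\varepsilon$ uniformly over $\mathcal P$.
2. No statistical query algorithm with polynomially many queries does so with sample size at most $n_*/(\log p)^C$.
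3. Without A2, the first statement holds with quasi-polynomial running time.
4. With unrestricted computation, $O(s\log p)$ observations suffice.

If $k^*(R)=\infty$, Theorem 3 applies for every $k$. The lower bound concerns statistical query algorithms, not all polynomial-time algorithms, and our estimator works directly with observations. The thresholds for normal covariates are likewise known to be sharp only relative to restricted models of computation.

## 4 Illustration: the location-scale model

Return to (1), with $\sigma>0$ and with $F$ continuous and strictly increasing. The conditional quantile curves are

$$Q(u,\tau)=g(u)+\sigma(u)F^{-1}(\tau).$$

**Proposition 1.**

1. If some curve $Q(\cdot,\tau)$ is continuous and has at most $l$ strictly monotone pieces, then $k^*(\infty)\le l$.
2. Suppose that $\sigma$ is constant, $g$ is $C^4$ near some $u_0\in(-R,R)$, and $g'(u_0)=0\ne g''(u_0)$. Then $k^*(R)\ge2$.
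3. If $F,g,\sigma$ are real analytic and $g,\sigma$ are not both constant, then $k^*(R)<\infty$ for every finite $R$.
4. For every $l$ and $R$, if $g$ and $\sigma$ have a sufficiently short common period, then $k^*(R)>l$.
5. If $F=\Phi$, $g$ is bounded and $\sigma$ is strictly increasing, then $k^*(\infty)=1$.

The homoskedastic parabola in Parker's simulation has $k^*(\infty)=2$. Its threshold is therefore $\min(s^2,p)$.

Next take $Y=\sin(\lambda U)+\sigma(U)\epsilon$ with normal errors, and fix a finite $R$. Suppose first that $\sigma$ is constant. If $U\sim N(a,r^2)$, the covariances of $Y$ with $U$ and $(U-a)^2$ are nonzero multiples of $\cos\lambda a$ and $\sin\lambda a$. So the generative exponent is at most two for every normal design. By parts 3 and 4, however, $k^*(R)$ is finite and tends to infinity with $\lambda$. Changing a normal design in a single direction can thus raise the threshold from $p$ to an arbitrarily high power of $p$.

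If $\sigma$ is instead strictly increasing, however slightly, part 5 brings the threshold down to $s$. The scale function is a nuisance in the theory of asymptotic variances, but here it determines the exponent.

## 5 Conclusion

For a fixed single-index model and an unknown log-concave design satisfying A1 and A3, the worst-case computational sample size is governed by the moment problem (3). The upper bound and the statistical query lower bound agree up to logarithmic factors at every sparsity level.

The estimator is built to establish this threshold and is not intended as a practical procedure. Its resolution $M_0$ comes from a compactness argument, and the degree of its running time may be large. We have not addressed the asymptotic variance of the refined estimator.

## A Mathematical proofs

The letter $C$ denotes constants that depend only on $k$. The letters $c$ and $D$ denote small and large constants that may also depend on $K,R,R_0,\Lambda,\varepsilon$. None depends on $p,s,n,\kappa,M$ or the law in $\mathcal P$. Note that A1 and A3 give $|a|\le R_0$ and $r\le R_0\sqrt\Lambda$. We use the following known facts.

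**F1** (Lovász and Vempala, 2007; Kim and Samworth, 2016). Log-concavity is preserved by marginalization, convolution and restriction to a convex set. A real log-concave $W$ satisfies $\|W\|_t\le Ct\|W\|_2$ for $t\ge2$, and $P(|W|>L\|W\|_2)\le e^{1-L}$. Under A1, for orthonormal $v,v'$, the densities of $v^\top X$ and $(v^\top X,v'^\top X)$ are at most $De^{-c|x|}$. The first density is at least $c$ on $[-c_0,c_0]$, for some $c_0=c_0(\Lambda)\le1/2$.

**F2** (Cule and Samworth, 2010). Let $\mathcal N(R_1,v_0)$ be the set of log-concave densities on $\mathbb R$ with second moment at most $R_1^2<\infty$ and variance at least $v_0>0$. It is compact in $L^1$ and has an exponential envelope. Integrals of measurable functions of polynomial growth are therefore continuous on it.

**F3** (Milman, 2009). The Poincaré constant of a log-concave law is at most a universal multiple of the largest variance of a 1-Lipschitz function. We also use that the Poincaré constant of a product is the largest constant among its factors.

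**F4** (Chen et al., 2012, Theorem A.1, after symmetrization and dilation). Let $\bar W$ average $m$ independent copies of a centred $d_1\times d_2$ matrix $W$, and put $v=\max(\|EWW^\top\|,\|EW^\top W\|)$. For $t\ge\max\{2,\log(m(d_1+d_2))\}$,

$$\|\bar W\|_t\le C\sqrt{tv/m}+Ct\|W\|_t/m .$$

**F5** (Tropp, 2015, Theorem 4.1.1). For fixed $p\times p$ matrices $A_i$ and independent standard normal $G_i$,

$$E\Big\|\sum_i G_iA_i\Big\|\le\sqrt{2v\log2p},\qquad v=\max\Big(\Big\|\sum_i A_iA_i^\top\Big\|,\Big\|\sum_i A_i^\top A_i\Big\|\Big).$$

**Lemma 3.** Given $\varepsilon\in(0,1)$, there are $\alpha,v_0>0$ and $R_1<R$, independent of $M$, with the following property. Call a slab $S$ *regular* if $P(S)\ge\alpha/M$ and the law of $U$ given $S$ lies in $\mathcal N=\mathcal N(R_1,v_0)$. For large $M$, if $\sin(b,\beta)\ge\varepsilon$, the regular slabs of $b$ have total probability at least $\alpha$.

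*Proof.* Choose $R_1\in(R_0,R)$. The case $b=0$ is immediate, so let $V=b^\top X/|b|$. By Markov's inequality, the slabs with $E[U^2\mid S]>R_1^2$ have total probability at most $R_0^2/R_1^2<1$.

For an integer $A\le M$, we have $P(|V|\ge A)\le\Lambda/A^2$. The slabs inside $[-A,A]$ with probability below $\alpha/M$ have total probability at most $2A\alpha$. Choose $A$ large and then $\alpha$ small, so that the slabs left after these three exclusions have total probability at least $\alpha$.

By F1, the joint density of $(V,\beta^\top X)$ is at most $D/\varepsilon$. On a remaining slab, the density of $U$ is therefore log-concave and at most $D\Lambda/(\alpha\varepsilon)$. This bounds its variance from below. ∎

**Proof of Lemma 1.** A cyclic relabelling shows that $Z$ and $e^{2\pi\mathrm i/q}Z$ have the same law. Hence

$$EZ^{\otimes i}=0\qquad(1\le i<q). \tag{9}$$

Let $Z_U=\sum_le^{2\pi\mathrm il/q}U_l=r\beta^\top Z$. Then $\langle\mathsf T,\beta^{\otimes j}\rangle=r^{-j}E[\xi Z_U^j]$.

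For a quantile tensor, $E[Z_U^j\mid U_0]$ is a real monic polynomial of degree $j$ in $U_0$, and it has mean zero by (9). So, for a given $y$, the numbers $E[\xi Z_U^j]$ vanish for all $j\le k$ exactly when $\operatorname{Cov}(1\{Y\le y\},U^j)=0$ for all $j\le k$.

For a design tensor, the $i$th cumulant of $Z_U$ is that of $U$ multiplied by $\sum_le^{2\pi\mathrm i li/j}$. This factor is zero for $i<j$. Thus $EZ_U^j$ is $j$ times the $j$th cumulant of $U$.

It follows that all these numbers, over all dyadic $y$, vanish only if the law of $U$ masks $K$ to order $k$. No law in $\mathcal N$ does so. By F2, each number is continuous on the compact set $\mathcal N$. So there is a finite set of dyadic thresholds for which the largest absolute value is bounded away from zero on $\mathcal N$. For large $M$ these thresholds lie in the grid.

Take a regular slab. Its probability is at least $M^{-2}$ for large $M$, and one of its tensors has $|\langle\mathsf T,\beta^{\otimes j}\rangle|\ge c$. Since the roots of unity sum to zero, $|b^\top Z|\le(k+1)/M$. The moments of $\beta^\top Z$ up to order $k$ are bounded uniformly over $\mathcal N$. Consequently

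$$|\langle\mathsf T,(\beta-b)^{\otimes j}\rangle|\ge c-D/M,$$

which gives (8) for large $M$. ∎

**Proof of Lemma 2.**

*Step 1: dimension-free bounds.* On the slab, a 1-Lipschitz function has variance at most $M^2\kappa$. By F3, $(X_0,\dots,X_{q-1})$ has Poincaré constant at most $\kappa'=M^3\kappa$ for large $M$.

Let $\mathsf A$ be a real symmetric tensor of order $i\le q$, with slices $\mathsf A_1,\dots,\mathsf A_p$. The Poincaré inequality, applied to real and imaginary parts, gives

$$\operatorname{Var}\langle\mathsf A,Z^{\otimes i}\rangle\le q\kappa'i^2\sum_{l=1}^pE|\langle\mathsf A_l,Z^{\otimes(i-1)}\rangle|^2 .$$

For $i\ge2$, the expectations on the right are variances, by (9). Induction yields

$$\operatorname{Var}\langle\mathsf A,Z^{\otimes i}\rangle\le(q\kappa')^i(i!)^2|\mathsf A|^2. \tag{10}$$

Symmetrization extends this to all $\mathsf A$. For $i\le k$ and large $M$, the constant is at most $B$. Hence $\mathsf W=\operatorname{Re}(\xi Z^{\otimes j})-\mathsf T$ satisfies

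$$E\langle\mathsf W,\mathsf A\rangle^2\le B|\mathsf A|^2 \tag{11}$$

for both kinds of tensors. For quantile tensors this uses (9) with $i=j$, and the same argument gives $|\mathsf T|\le\sqrt B$.

For a design tensor, apply Cauchy–Schwarz, (9) and (10) to $E[\langle\mathsf A,Z^{\otimes i}\rangle\langle\mathsf A',Z^{\otimes(j-i)}\rangle]$ with $1\le i<j$. This shows that every such unfolding of $\mathsf T$ has operator norm at most $\sqrt B$.

Thus $\mathsf T^\circ\in\mathcal K$ in cases (a) and (b). In case (c), let $T$ be the $p\times p^{2h}$ unfolding of $\mathsf T$. A contraction of $\mathsf T\star\mathsf T$ with a unit vector $v$ is a rearrangement of $T_v^\top T$, where $T_v$ is a contraction of $\mathsf T$. Its Euclidean norm is at most $|T_v|\,\|T\|\le B$. So $\mathsf T^\circ\in\mathcal K$ in this case too.

*Step 2: sampling error.* Take $t=\Gamma$, which exceeds $\log(2mp^{2k})$ for large $M$. Write $\lesssim$ for inequality up to a factor $\Gamma^C$, where $C$ does not depend on $C_1$. We claim that

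$$\|N(\hat{\mathsf T}^\circ-\mathsf T^\circ)\|_t\lesssim\sqrt{n_*/m}. \tag{12}$$

Let $\mathsf E=\hat{\mathsf T}-\mathsf T$ and $\mathsf E'=\hat{\mathsf T}'-\mathsf T$. Centring the $X_l$ does not change $Z$, and their coordinates are log-concave with variance at most $\kappa'$. By F1, each entry of $\mathsf W$ has $L^t$ norm $\lesssim1$, and $\||Z|^j\|_t\lesssim p^{j/2}$.

In case (a), apply F4 to each entry. The maximum over $p^j\le e^t$ entries costs a factor $e$, and $s^j\le n_*$. This proves (12).

In the other cases $p^{j/2}\le n_*\le m$. For a linear map $\mathcal M$ from tensors to matrices, (11) implies

$$E\,\mathcal M(\mathsf W)\mathcal M(\mathsf W)^\top\preceq B\sum_I\mathcal M(e_I)\mathcal M(e_I)^\top, \tag{13}$$

where the $e_I$ are the coordinate tensors. The same holds for the transposed map. Let $\mathsf A^\flat$ denote the $p^{\lfloor j/2\rfloor}\times p^{\lceil j/2\rceil}$ unfolding of $\mathsf A$. Then F4 and (13) give

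$$\|\mathsf E^\flat\|_t\lesssim\sqrt{p^{\lceil j/2\rceil}/m}+p^{j/2}/m. \tag{14}$$

This proves (12) in case (b).

In case (c), the error is $\mathsf E\star\hat{\mathsf T}'+\mathsf T\star\mathsf E'$. Up to a permutation of rows and columns, each term is distributed as $\mathsf E\star\mathsf A$ with $\mathsf A\in\{\hat{\mathsf T}',\mathsf T\}$. Here $\mathsf A$ is symmetric and independent of $\mathsf E$.

Put $\mathsf A(z)=\sum_iz_i\mathsf A_i$. For a fixed real unit vector $z$, (13) bounds the variance parameter of $\mathsf W(z)$ by $Bp^h$. So F4 and Step 1 give $\|\mathsf A(z)\|_t\lesssim1$. Separating real and imaginary parts, and also using (14), we obtain

$$\|\mathsf A(z)\|_t\lesssim|z|\quad(z\in\mathbb C^p),\qquad\|\mathsf A^\flat\|_t\lesssim1+\sqrt{p^{h+1}/m}. \tag{15}$$

Given $\mathsf A$, (13) bounds the variance parameter of $\mathsf W\star\mathsf A$ by

$$Bp^h\Big\|\sum_i\mathsf A_i^2\Big\|=Bp^h\|\mathsf A^\flat\|^2.$$

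Also $\|Z^{\otimes j}\star\mathsf A\|=|Z|^{2h}\|\mathsf A(Z)\|$. By independence and (15), this has $L^t$ norm $\lesssim p^{j/2}$. Apply F4 conditionally on $\mathsf A$ and then integrate:

$$\|\mathsf E\star\mathsf A\|_t\lesssim\sqrt{p^h/m}\,\Big(1+\sqrt{p^{h+1}/m}\Big)+p^{j/2}/m\lesssim\sqrt{n_*/m}.$$

This completes the proof of (12).

For large $C_1$, Markov's inequality now gives $N(\hat{\mathsf T}^\circ-\mathsf T^\circ)\le M^{-2}/8$ with probability at least $1-e^{-\Gamma}$. On this event $N(\mathsf S-\mathsf T^\circ)\le3M^{-2}/8$.

By (8), $|\langle\mathsf T^\circ,w^{\otimes d}\rangle|\ge M^{-2}$. In case (c) this holds because the left side equals $|\mathsf T(\cdot,w^{\otimes2h})|^2$. With (6), we conclude that

$$|\langle\mathsf S,w^{\otimes d}\rangle|\ge\gamma:=M^{-2}/2 .$$

*Step 3: extracting a direction.* Note that $\eta=\gamma^2/(4B^2)$. The case $d=1$ is immediate. Otherwise put $u=w/|w|$. Since $\mathsf S\in\mathcal K$, we have $|w|\ge\gamma/B$. The matrix $A=\mathsf S(\cdot,\cdot,u^{\otimes(d-2)})$ satisfies $|A|\le B$ and $|u^\top Au|\ge\gamma$.

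Suppose that $\|\tilde A-A\|\le\gamma/4$, and let $v_i$ be the left singular vectors of $\tilde A$. Any singular value of $\tilde A$ above $\gamma/2$ is at most twice the corresponding singular value of $A$. Therefore

$$(3\gamma/4)^2\le|\tilde A^\top u|^2\le\gamma^2/4+4B^2\max_i(v_i^\top u)^2 .$$

So some $v_i$ has $|v_i^\top u|\ge\gamma/(4B)$, and hence $|v_i^\top w|\ge\eta$. For $d=2$, take $\tilde A=A$.

For $d\ge3$, write $G=\zeta u^{\otimes(d-2)}+G'$, where $\zeta$ is standard normal and independent of $G'$. Jensen's inequality, F5 and the definition of $\mathcal K$ give

$$E\|\mathsf S(\cdot,\cdot,G')\|\le B\sqrt{2\log2p}.$$

With probability at least $1/2$, this norm is at most twice the bound. Independently, $\zeta\ge8(B/\gamma)\sqrt{2\log2p}$ with probability at least $p^{-C/\eta}$. When both events occur, $\tilde A=\mathsf S(\cdot,\cdot,G)/\zeta$ is within $\gamma/4$ of $A$. For large $M$, the probability that all $p^{\lceil M/\eta\rceil}$ trials fail is at most $e^{-\Gamma}$. ∎

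**Lemma 4.** Any $l$ numbers sufficiently close to the first $l$ standard normal moments are the moments of a compactly supported log-concave density. Consequently, if $k^*(R)<\infty$, then $u\mapsto K(\cdot\mid u)$ is not a.e. constant on any open interval that meets $(-R,R)$.

*Proof.* Choose $\psi_0,\dots,\psi_l\in C_c^\infty(-1,1)$ with $\int u^i\psi_j=1\{i=j\}$ for $0\le i,j\le l$. Consider $\Phi'1_{[-L,L]}+\sum_jx_j\psi_j$. For large $L$, total mass one and the prescribed moments are obtained with small coefficients $x_j$. For such coefficients, the function is positive on $[-L,L]$ and its logarithm is concave there.

For the second claim, suppose that $K$ is constant on such an interval. Take an affine image of a density with exactly normal moments, supported in that interval and in $(-R,R)$. It masks $K$ to order $l$, and $l$ is arbitrary. ∎

**Lemma 5.** Suppose that $k^*(R)<\infty$. Given $\varepsilon\in(0,1)$, there is $\varepsilon'\in(0,\varepsilon)$ such that the following holds for large $M$. If a finite set $\mathcal C$ contains a vector with $\sin(b,\beta)\le\varepsilon'$, then step 3 of Section 2.3 returns $\sin(\hat\beta,\beta)\le\varepsilon$ with probability at least $1-1/(2p)$.

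*Proof.* Regard $K_u=K(\cdot\mid u)$ as an element of $H=L^2(\Phi)$. By the decomposition of variance, the population version of (7) is a constant plus

$$\mathcal D(b)=E\,\big|K_U-E[K_U\mid\text{cell of }b]\big|_H^2 .$$

By Lemma 4 and F2, the variance of $K_U$ is bounded away from zero over $\mathcal N$. Lemma 3 then gives $\mathcal D(b)\ge c_\varepsilon>0$ whenever $\sin(b,\beta)\ge\varepsilon$, with $c_\varepsilon$ independent of $M$.

The density of $U$ is at most $De^{-c|u|}$. Approximate $u\mapsto K_u$ by a Lipschitz map, to within $\sqrt{c_\varepsilon}/4$ in $L^2(De^{-c|u|}du;H)$. By F1, $U$ is within $D(\sin(b,\beta)+1/M)$ in $L^2$ of a function of the cell. Hence $\mathcal D(b)\le c_\varepsilon/4$ if $\sin(b,\beta)\le\varepsilon'$, for $\varepsilon'$ small and $M$ large.

Finally, apply the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound. With probability at least $1-1/(2p)$, both probabilities in the numerator of (7) have error at most $M^{-4}$, for all $y$, cells and candidates. The map $(x,x')\mapsto xx'/(x+x')$ is 1-Lipschitz in each nonnegative argument, and there are at most $3M^2$ cells. So (7) has error at most $6M^{-2}<c_\varepsilon/4$. ∎

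**Proof of Theorem 1.** Take $\varepsilon'$ from Lemma 5. We follow one path through the search, starting at $b_0=0$. Suppose that $b_i\in\mathcal C_i$ has been chosen from the first $i$ rounds and that $\sin(b_i,\beta)\ge\varepsilon'$. Lemma 1 supplies a slab and a tensor for $w=(\beta-b_i)/2\in\mathcal B$.

The next block is independent of these choices. By Chernoff's inequality, it contains enough observations in the slab, except with probability $e^{-\Gamma}$. By Lemma 2, except with further probability $2e^{-\Gamma}$, some listed $v$ has $v^\top w\ge\eta$. Projection onto $\mathcal B$ does not increase the distance to $\beta$. The corresponding $b_{i+1}\in\mathcal C_{i+1}$ therefore satisfies

$$|\beta-b_{i+1}|^2\le|\beta-b_i|^2-4\eta\,v^\top w+\eta^2\le|\beta-b_i|^2-3\eta^2 .$$

Since $|\beta-b_0|=1$, this cannot happen in every round. So $\mathcal C$ contains a vector with $\sin(b,\beta)<\varepsilon'$, except with probability $3\lceil\eta^{-2}\rceil p^{-M\kappa}$. This is at most $1/(2p)$ for large $M$, and Lemma 5 gives the probability bound.

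There are at most $(M\kappa)^C$ rounds, and each candidate has at most $p^{(M\kappa)^C}$ successors. The convex programs have dimension at most $p^{2k}$ and can be solved to the stated accuracy by the ellipsoid method. After enlarging $C$, this gives the running time and $\log\#\mathcal C\le\Gamma^C$. The total number of observations used is then at most $\Gamma^Cn_*$. ∎

**Proof of Theorem 2.** We use the notation of Appendix B. The constants are chosen in the order $\mathcal Y,\ell,\mu,\rho_0,M$, and $c,D$ may depend on those already chosen. By Theorem 1, after changing the signs of $\beta$ and $r$ if necessary, we may assume that $\rho=|b-\beta|\le\rho_0$ at the start. Write

$$V=b^\top X,\qquad W=\beta^\top X,\qquad f_y(x)=K(y\mid a+rx).$$

Condition on $V$ lying in any subinterval of $[-c_0,c_0]$. By F1, every unit projection of $X$ then has sub-exponential norm at most $D$, and the density of $W$ is at most $D/\rho$. Thus, conditionally,

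$$W-V\text{ has sub-exponential norm at most }D\rho,\qquad\operatorname{Var}W\ge c\rho^2. \tag{16}$$

*The window.* By Lemma 4, continuity and compactness in $(a,r)$, there is a finite set $\mathcal Y$ of dyadic thresholds such that some $f_y$, $y\in\mathcal Y$, oscillates by at least a fixed positive amount on $[-c_0,c_0]$. For small $\ell$, the conditional means of $f_y(V)$ on some two adjacent intervals then differ by at least $c_2\ell$, where $c_2$ does not depend on $\ell$.

By (16) and Hoeffding's inequality, all the empirical frequencies are within $c_2\ell/8$ of these means with probability at least $1-1/(2p)$, provided that $\rho_0$ is small and $M$ is large. The selected pair therefore has true signed difference at least $c_2\ell/2$.

Put $f=\varsigma f_y$ for the selected $y$. The mean value theorem gives $f'\ge c_2/4$ at some point of $I$. For small $\ell$, uniform continuity gives $c_2/8\le f'\le D$ on the $\ell$-neighbourhood of $I$.

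*One iteration.* Condition on the past and on the bin memberships. The pairs are then independent, and the members of a pair are independent draws from one bin. Write $\delta$ for the difference within a pair, so that $|\delta V|\le n^{-1/2}$.

By (16), both values of $W$ lie in the $\ell$-neighbourhood of $I$, except with probability $De^{-c/\rho}\le D\rho^8$. The mean contribution of the pair is $G=E[\delta f(W)\,\delta X]$. Cauchy–Schwarz and (16) give

$$|G|\le D\|\delta f(W)\|_2\le D(\rho+n^{-1/2})$$

and

$$G^\top(\beta-b)=E[\delta f(W)(\delta W-\delta V)]\ge c\rho^2-D\rho^4-Dn^{-1/2}(\rho+n^{-1/2}).$$

Both bounds also hold for the average $\bar G$ of these means. For small $\mu$ and $\rho_0$, they imply

$$|b+\mu\bar G-\beta|\le(1-c\mu)\rho+Dn^{-1/2}.$$

The event $V\in I$ has probability at least $c$, and at most one observation per bin is left unpaired. By the inequalities of Chernoff and Bernstein, except with probability $(np)^{-2}$, there are at least $cn/\log n$ pairs and

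$$|\hat G-\bar G|_\infty\le D\log(np)/\sqrt n.$$

Let $x=b+\mu\hat G$, let $z$ be its thresholded version, and let $J$ be the union of the supports of $z$ and $\beta$. If $s'=p$, then $z=x$. Otherwise at most $s$ entries of $x_J$ are deleted. Each is no larger than any of the at least $s'-s$ entries kept outside the support of $\beta$. Hence

$$|z-x_J|\le\sqrt{s/(s'-s)}\,|x_J-\beta|\le2\mu^{3/2}|x_J-\beta| .$$

Also $|z/|z|-\beta|\le|z-\beta|/\sqrt{|z|}$. For small $\mu$ and $\rho_0$, these inequalities combine to give

$$\rho_{\rm new}\le(1-c\mu/2)\rho+D\log(np)\sqrt{s/n},$$

where $c$ does not depend on $\mu$. For large $M$, the last term is small enough to keep $\rho_{\rm new}\le\rho_0$. Iterating $\lceil\mu^{-2}\log n\rceil$ times and adding the failure probabilities proves the theorem. ∎

**Proof of Theorem 3.** Choose a log-concave law with second moment below $R^2$ that masks $K$ to order $k-1$. Write it as the law of $a+rW$, with $W$ standardized. Under $P_\beta$, let $\beta^\top X=W$, let the orthogonal component of $X$ be independent standard normal, and draw $Y$ from (2). By F3, $P_\beta\in\mathcal P$ for a universal $\kappa_0$ and suitable $R_0,\Lambda$. Under $P_0$, let $X$ be standard normal and independent of $Y$, with the same marginal law for $Y$.

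Put $k'=\max(k,2)$. We have $t^C\le n_*\le\Delta^{k'}$. Taking the constant in the theorem large, we may assume that $\Delta\ge C't^8$ for any desired $C'=C'(k)$.

*The prior.* Let $\pi$ choose a support of size $s$ uniformly, and then a uniform unit vector $\theta$ on that support. For independent draws $\beta,\beta'$, let $\rho=\beta^\top\beta'$ and let $O$ be the overlap of the supports. For $q\ge2$ we have $\|\theta_1\|_q\le C\sqrt{q/s}$. Also $Ee^O\le\exp(2s^2/p)$. Khintchine's and Minkowski's inequalities give

$$\|\rho\|_q\le\sqrt q\,\|\sqrt O\|_q\,\|\theta_1\|_q^2\le Cq^2/\Delta. \tag{17}$$

Moreover, $|\rho|$ is stochastically at most $|\theta_1|$, and $1-\theta_1^2$ has the $\mathrm{Beta}((s-1)/2,1/2)$ law. Since $s\ge10$, it follows that $\|(1-|\rho|)^{-1}\|_2\le C$.

*A mixture bound.* Let $A$ be any set with $\pi(A)\ge e^{-t}$. Write $E_A$ for expectation over independent draws from $\pi(\cdot\mid A)$. Put $L=2kt$. Restrict each $P_\beta$ to $\{|\beta^\top X|\le L\}$, and let $\tilde P_A$ be the average of these subprobability measures over $A$.

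Let $h_j$ be the orthonormal Hermite polynomials, and set

$$\lambda_j(Y)=E[h_j(W)1\{|W|\le L\}\mid Y].$$

For a multi-index $\alpha$ of degree $j$, the Hermite addition formula gives $E_\beta[h_\alpha(X)\mid W]=\sqrt{j!/\alpha!}\,\beta^\alpha h_j(W)$. Parseval's identity then yields

$$\chi_A^2:=E_0\Big(\frac{d\tilde P_A}{dP_0}-1\Big)^2=E(\lambda_0-1)^2+\sum_{j\ge1}E\lambda_j^2\;E_A\rho^j. \tag{18}$$

The density exists once the series is finite. Indeed, given $Y$, the $L^2$ Hermite series and the measure have the same moments, and both have exponential moments. We now bound the terms of (18).

For $j<k$, masking and F1 bound each term by

$$E[h_j(W)^21\{|W|>L\}]\le Ce^{-L/2}\le C/n_*.$$

If $k=1$, the term $j=1$ is at most

$$|E_A\beta|^2\le e^2\sup_{|v|=1}\|v^\top\beta\|_t^2\le Ct/s=Ct/n_*.$$

Let $J=\lceil L^2\rceil$ and consider $k'\le j\le J$. The formula $\sqrt{j!}\,h_j(x)=E(x+\mathrm i\zeta)^j$, with $\zeta$ standard normal, gives $|\lambda_j|\le(4L)^j$. Hölder's inequality gives $E_A|\rho|^j\le e^2\|\rho\|_{jt}^j$. By (17), these terms sum to at most

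$$e^2\sum_{j\ge k'}(Ct^8/\Delta)^j\le Ct^{8k'}/n_* .$$

For $j>J$, use Cramér's inequality $h_j(x)^2\le2e^{x^2/2}$. Since (17) gives $\|\rho\|_{2J}\le e^{-4}$, these terms sum to at most

$$2e^{L^2/2+2t}\,\|\rho\|_{2J}^J\,\|(1-|\rho|)^{-1}\|_2\le Ce^{-L}\le C/n_*.$$

Altogether, $\chi_A^2\le Ct^{8k'}/n_*$.

*Queries.* Fix a query $\psi$. Replacing it by $1-\psi$ if necessary, assume that $E_0\psi\le1/2$. Put

$$v_0=E_0\psi(1-E_0\psi),\qquad\tau=\tfrac13\max\{1/n,\sqrt{v_0/n}\}.$$

Suppose that $A=\{\beta:E_\beta\psi-E_0\psi>\tau\}$ has prior mass at least $e^{-t}$. By F1 and Cauchy–Schwarz,

$$\tau\le e^{1-L}+\sqrt{2v_0}\,\chi_A\le\frac1{8n}+\frac18\sqrt{v_0/n},$$

where the last step uses $n\le n_*/t^C$. This is a contradiction. The opposite sign is treated in the same way. So $x=|E_\beta\psi-E_0\psi|\le\tau$ outside a set of prior mass $2e^{-t}$.

When $x\le\tau$, the answer $E_0\psi$ is valid under $P_\beta$. To see this, put $v=E_\beta\psi(1-E_\beta\psi)$. If $x>1/n$, then

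$$9x^2\le v_0/n\le(v+x)/n\le v/n+x^2,$$

so $x\le\sqrt{v/n}$.

Let the oracle answer $E_0\psi$ whenever that is valid, and exactly otherwise. Fix the algorithm's random seed. Outside prior mass $2e^{-t/2}\le2/p$, its transcript and output are those obtained under $P_0$. Since $E\beta\beta^\top=I/p$, a fixed unit output has $|\check\beta^\top\beta|\ge1/2$ with prior probability at most $4/p$. Averaging over the seed proves the theorem. ∎

**Proof of Corollary 1.** Part 1 is Theorem 1. Part 2 is Theorem 3 with $t=\log^2p$. Part 3 is Theorem 1 with Klartag's bound for $\kappa$. For part 4, apply Lemma 5 to an $\varepsilon'$-net of the $s$-sparse unit vectors, which can be chosen with at most $(3p/\varepsilon')^s$ elements. ∎

**Proof of Proposition 1.**

*Part 1.* Given a density for $U$, choose $y$ with $P(Y\le y)=\tau$. The function $K(y\mid u)-\tau$ has the sign of $y-Q(u,\tau)$, which is continuous and has at most $l$ zeros. Some polynomial of degree at most $l$ has the same sign away from those zeros. Its covariance with $1\{Y\le y\}$ is positive, so (3) fails at order $l$.

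*Part 2.* We may assume that $g''(u_0)>0$. Take a small interval around $u_0$, inside $(-R,R)$, on which $g''$ is bounded below by a positive number and at whose endpoints $g$ takes equal values. On this interval let

$$\nu(u)\propto e^{-\lambda g(u)}\,\frac{g'(u)}{u-u_0}.$$

The last factor is positive and $C^2$, so $\nu$ is log-concave for large $\lambda$. For bounded $\psi$, the expectation $E[(U-u_0)\psi(g(U))]$ is proportional to $\int\psi(g)e^{-\lambda g}g'\,du=0$. Hence $E[U\mid Y]=u_0$, and $\nu$ masks to order one.

*Part 3.* For $y=0$ or $y=1$, the function $f=K(y\mid\cdot)$ is bounded, analytic and nonconstant. Suppose that $\nu_l$ masks to order $l$ for each $l$, with second moment below $R^2$. Along a subsequence, the means $a_l$ and standard deviations $r_l$ converge.

If $\lim r_l>0$, F2 gives a limit law under which $f(U)$ is uncorrelated with every polynomial. That law has exponential tails, so polynomials are dense in its $L^2$ space. Then $f$ is constant on an interval, which is impossible.

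If $r_l\to0$, choose $d\ge1$ with $f^{(d)}(\lim a_l)\ne0$. Let $f_l$ be the Taylor polynomial of degree $d$ at $a_l$. Since $f$ is bounded, $|f(u)-f_l(u)|\le D|u-a_l|^{d+1}$ on $\mathbb R$. By F1, $\|f(U)-f_l(U)\|_2\le Dr_l^{d+1}$. For large $l$, the first $2d$ moments of $U$ are normal, so $f_l(U)$ has standard deviation at least $cr_l^d$. Thus $\operatorname{Cov}(f(U),f_l(U))>0$ eventually, which contradicts masking.

*Part 4.* After rescaling, assume that $R>1$ and $l\ge2$. Let the period be $T$, and let $\zeta$ be a sum of $l+1$ independent variables uniform on $[-T/2,T/2]$. For small $T$, Lemma 4 provides an independent log-concave $\zeta'$ such that $U=\zeta+\zeta'$ has the first $l$ standard normal moments. This $U$ is log-concave.

The characteristic function of $U$ has a zero of order at least $l+1$ at every nonzero multiple of $2\pi/T$. Hence $E[h_j(U)e^{2\pi\mathrm i qU/T}]=0$ for $1\le j\le l$ and every integer $q\ne0$. The same holds for $q=0$ because the moments are normal. So $E[h_j(U)\mid U\bmod T]=0$. Since $Y$ depends on $U$ only through $U\bmod T$, (3) follows.

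*Part 5.* Given a log-concave density for $U$ with mean $a$, choose $u_1>a$ with $P(U>u_1)>0$. Put $\bar g=\sup|g|$ and $\bar\Phi=1-\Phi$. For $y>\bar g$,

$$E[(U-a)1\{Y>y\}]\ge(u_1-a)P(U>u_1)\,\bar\Phi\Big(\frac{y+\bar g}{\sigma(u_1)}\Big)-E|U-a|\,\bar\Phi\Big(\frac{y-\bar g}{\sigma(a)}\Big).$$

Because $\sigma(u_1)>\sigma(a)$, this is positive for large $y$. So no such law masks to order one. ∎

## B Estimation algorithm for Theorem 2

The additional tuning constants are a finite grid $\mathcal Y$ of dyadic thresholds, a length $\ell$ that divides $2c_0$, and a step size $\mu$. Put $s'=\min\{p,\lceil s/\mu^3\rceil\}$.

1. Compute $b=\hat\beta$ from the first half of the sample.

2. Divide $[-c_0,c_0]$ into intervals of length $\ell$. Using the next quarter of the sample, compute for each $y\in\mathcal Y$ the frequency of $Y\le y$ among the observations with $b^\top X$ in each interval. Select the threshold $y$ and the two adjacent intervals with the largest absolute difference. Let $I$ be their union, and let $\varsigma$ be the sign of the difference, right minus left.

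3. Split the remaining observations into $\lceil\mu^{-2}\log n\rceil$ equal blocks, and divide $I$ into $\lceil\sqrt n\rceil$ equal bins. Carry out steps 4 and 5 for each block in turn.

4. Pair the observations whose values of $b^\top X$ fall in the same bin, in order of appearance. Let $\hat G$ be the average over pairs of
$$\varsigma\,(1\{Y\le y\}-1\{Y'\le y\})(X-X').$$

5. Keep the $s'$ entries of $b+\mu\hat G$ that are largest in absolute value and set the others to zero. Normalize the result to obtain the new $b$.

The final value of $b$ is $\tilde\beta$. If a step is undefined, return the current $b$.
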